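# Online k-Means Is No Harder to Approximate Than Offline k-Means, Even Under Drift and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

An online clustering algorithm announces $k$ centers before each observation and pays the squared distance from the observation to the nearest center. Gibbs posteriors have small regret in this game, but their guarantees assume a sampler that is not known to be efficient. We show that the best ratio achievable online in polynomial time equals the best ratio achievable offline. Given any $\alpha$-approximation algorithm for offline $k$-means as a black box, we construct a polynomial-time learner that uses $k$ centers. On every interval of every sequence in the unit ball of $\mathbb R^d$, its expected loss is at most
$$(1+\varepsilon)\,\alpha\,\mathrm{OPT}+\alpha\,(2k)^{O(\varepsilon^{-2}\log(2/\varepsilon))}\log T,$$
whatever the dimension. Under squared-Wasserstein drift $A$ and $\Lambda$ corruptions of size $\delta$, the same learner tracks the moving optimal clustering at an extra cost of order $T^{2/3}A^{1/3}+\delta^2\Lambda$, up to logarithms, for fixed $k$, $\alpha$ and $\varepsilon$. It knows none of these budgets, and no learner can improve this order.

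## 1 Introduction

A few centers are among the simplest useful summaries of a data stream. When the summary serves for prediction, it must be chosen before the data arrive. It must also remain useful when the source changes or some observations are falsified.

Mahla, Chanda and Ramakrishnan (2026) build a distributional predictor on such summaries. They keep a Gibbs quasi-posterior over configurations of centers, bound its cumulative clustering risk, and convert that bound into a Wasserstein guarantee. Their theorems assume exact posterior sampling, and their sublinear regime needs a memory length tuned to the drift. Their implementation uses a Markov chain with no mixing bound. They name cheaper inference and adaptive memory as open directions.

The first of these leads to a basic question about online clustering, a problem posed by Dasgupta (2008): *what loss can a polynomial-time learner guarantee?* An efficient no-regret learner would solve offline $k$-means, so some multiplicative loss is expected. The best conceivable outcome is that online play costs nothing beyond the offline approximation ratio.

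Three obstacles stand in the way. Re-clustering the past can have linear regret even with an exact solver. Known reductions that accept approximate solvers need a linear problem of manageable dimension, whereas discretizing the ball gives exponentially many coordinates. Random projection lowers the dimension, but it does not say where to put centers in the original space before the data arrive.

We use projection only to divide the stream into small groups. Each group keeps a running mean, slightly lifted out of the data space. The learner then seeks a random choice of $k$ centers that serves every possible next point about as well as any of these means does, up to the factor $\alpha$. If the search fails, the solver has certified that some weighted point set is expensive for *every* choice of $k$ centers. The learner subtracts that set from its running means and searches again. One potential function shows that these subtractions are free.

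**Contributions.**

- We give a polynomial-time reduction from online to offline $k$-means that preserves the approximation ratio up to $1+\varepsilon$ (Theorem 1). The online and offline approximation thresholds therefore coincide (Theorem 2).
- We obtain online approximation schemes when either $k$ or $d$ is fixed (Corollary 1). The scheme of Cohen-Addad et al. (2021) has running time exponential in $kd$.
- We show that the learner adapts to unknown drift and corruption, with optimal dependence on both up to logarithms (Theorem 3 and Proposition 1).

Our main technical contribution is the use of lifted running means with solver-certified negative updates. The other ingredients are inherited and are credited below.

## 2 Related Work

**Online clustering.** Li, Guedj and Loustau (2018) prove regret bounds for Gibbs posteriors over configurations. The closest work is Cohen-Addad, Guedj, Kanade and Rom (2021). They show that following the leader fails, and that efficient no-regret learning implies efficient offline clustering. They also obtain sublinear regret against $(1+\varepsilon)\mathrm{OPT}$ in time $T\,\mathrm{poly}(\log T,k,d,1/\varepsilon)^{k(d+O(1))}$, and suggest dimension reduction as future work. Bhattacharjee et al. (2023) allow more than $k$ centers. Fotakis et al. (2021) and Hebbar et al. (2025) treat related metric problems by rounding fractional solutions, so their ratios depend on the rounding. For independent samples and unlimited computation, the minimax excess risk is determined in *Optimal Rates for Learning k-Means* (arXiv:2612.45100).

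**From offline solvers to online learners.** No efficient reduction exists for general losses (Hazan and Koren, 2016). Suggala and Netrapalli (2020) handle nonconvex losses with an oracle of small additive error. Dong and Yoshida (2023) assume random arrival order. For online linear optimization, approximate solvers suffice (Kakade, Kalai and Ligett, 2009; Garber, 2017; Hazan et al., 2018). Our search follows the decompose-or-separate principle of that literature and of Carr and Vempala (2002).

**Sketching.** Projection to $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserves clustering costs (Makarychev et al., 2019). Ghazi et al. (2020) use this to preserve approximation ratios under differential privacy, with a similar additive dependence on $k$. Our rule for opening groups is that of Meyerson (2001).

**Forgetting and adaptive regret.** We combine restarts as in Hazan and Seshadhri (2009), using the sleeping-experts method of Blum and Mansour (2007) with the Prod update of Cesa-Bianchi et al. (2007).

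## 3 Problem Setup and Preliminaries

### 3.1 Sequential Clustering

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $T\ge2$ be the horizon. For a configuration $\mathbf c=(c_1,\dots,c_k)\in\mathbb B^k$ and $x\in\mathbb B$, put
$$\ell(\mathbf c,x)=\min_j\|x-c_j\|^2\in[0,4].$$
A *learner* maps the history $x_{1:t-1}$ to a distribution $\rho_t$ on $\mathbb B^k$. Its running time is the time needed to sample from $\rho_1,\dots,\rho_T$. For an interval $I\subseteq[T]$, define
$$L(I)=\sum_{t\in I}\mathbb E_{\mathbf c\sim\rho_t}\ell(\mathbf c,x_t),\qquad \mathrm{OPT}(I)=\min_{\mathbf c}\sum_{t\in I}\ell(\mathbf c,x_t).$$
Both are functions of the observations alone. A bound valid for every sequence therefore also holds when the sequence reacts to the learner's earlier draws.

An *$\alpha$-solver* takes a finite multiset in $\mathbb B$ and returns a configuration whose cost is at most $\alpha\ge1$ times the optimum. Requiring centers in $\mathbb B$ loses nothing, since projecting them onto $\mathbb B$ cannot increase the cost.

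We count real arithmetic operations, elementary functions and standard random draws at unit cost. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Drift and Corruption

For Theorem 3 we use the model of Mahla et al. (2026). Let $\mathcal F_{t-1}$ contain everything that happened before round $t$. Given $\mathcal F_{t-1}$, the clean point $x_t$ has an $\mathcal F_{t-1}$-measurable law $p_t$ on $\mathbb B$. The learner sees $\tilde x_t\in\mathbb B$, which an adversary chooses from $\mathcal F_{t-1}$ and $x_t$ subject to $\|\tilde x_t-x_t\|\le\delta$. The budgets $A$ and $\Lambda$ satisfy
$$\mathbb E\sum_{t=2}^TW_2^2(p_{t-1},p_t)\le A,\qquad \mathbb E\,\#\{t:\tilde x_t\ne x_t\}\le\Lambda .$$

Write $R_t(\mathbf c)=\int\ell(\mathbf c,x)\,p_t(dx)$ and $R_t^*=\min_{\mathbf c}R_t(\mathbf c)$. Equivalently, $R_t(\mathbf c)$ is the squared $W_2$ distance from $p_t$ to the nearest law supported on $\mathbf c$.

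### 3.3 Standard Facts Used Later

For $0<\varepsilon\le1$ and real $a,b$,
$$(a+b)^2\le(1+\varepsilon)a^2+(2/\varepsilon)b^2.\tag{1}$$
The function $\sqrt{\ell(\mathbf c,\cdot)}$ is 1-Lipschitz. An optimal coupling and Minkowski's inequality thus give
$$\big|\sqrt{R_t(\mathbf c)}-\sqrt{R_s(\mathbf c)}\big|\le W_2(p_s,p_t).\tag{2}$$

We use two textbook bounds over $n$ steps, with the usual step sizes.

- Hedge, with at most $T$ experts and gains in an interval of length $\Delta$, has regret at most $\Delta\sqrt{(n/2)\log T}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
- Projected gradient ascent on $\mathbb B$, with concave gains whose gradients have norm at most $\Delta$, has regret at most $2\Delta\sqrt n$ (Zinkevich, 2003).

## 4 Clustering Algorithms

Fix an accuracy $\eta\in(0,1/4]$. Let $G\in\mathbb R^{m\times d}$ be either the identity, with $m=d$, or a matrix with independent $N(0,1/m)$ entries.

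### 4.1 Sites and Lifted Means

The learner keeps a list of *sites* in $\mathbb R^m$, initially just the origin. The *label* $\tau_t$ of $x_t$ is the existing site nearest to $Gx_t$. Put
$$\sigma_t=\min\{1,\|Gx_t-\tau_t\|\}.$$
At the end of round $t$, the point $Gx_t$ becomes a new site with probability $\sigma_t^2$. Let $N_t\le t$ be the number of sites that exist during round $t$.

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Each site $\tau$ carries a weight $w_\tau$ and a mean $\mu_\tau\in\mathbb R^{d+1}$, initialized to
$$w_\tau=2/\eta,\qquad\mu_\tau=(0,\dots,0,2).$$
*Adding weight $u>-w_\tau$ at a point $y\in\mathbb B$* means the update
$$(w_\tau,\mu_\tau)\leftarrow\Big(w_\tau+u,\ \frac{w_\tau\mu_\tau+uy}{w_\tau+u}\Big).$$
For $u=1$ this is the running-mean update of MacQueen (1967). We will also use negative $u$. A site is *active* if $\mathrm{dist}(\mu_\tau,\mathbb B)<2$.

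### 4.2 Base Update

Set
$$\beta=\frac{\alpha}{1-\eta},\qquad Q=\lceil32\beta T^2\rceil,\qquad n_0=\lceil(100\beta T)^2\log T\rceil.$$

**Algorithm 1 (round $t$ of the base learner).**

1. If no site is active, announce any configuration and go to step 4. Otherwise let $\pi$ be uniform on the active sites, and set $y_\tau=0$ for each of them.
2. For $i=1,\dots,n_0$:
   - **Solve.** Run the solver on the multiset containing $q_\tau=\lfloor Q\pi_\tau\rfloor$ copies of each $y_\tau$. Call its output $\mathbf c^i$. For each active $\tau$, let $b^i_\tau$ be the center of $\mathbf c^i$ nearest to $y_\tau$, and define
   $$g^i_\tau(y)=\|y-b_\tau^i\|^2-\beta\|y-\mu_\tau\|^2.$$
   - **Test.** If $\sum_\tau q_\tau g^i_\tau(y_\tau)>0$, perform a *removal* and return to step 1. The removal adds weight $-\lambda q_\tau$ at $y_\tau$ to each active site, where $\lambda=\eta\min_{q_\tau>0}w_\tau/q_\tau$.
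   - **Update.** Otherwise update $\pi$ by Hedge with gains $g^i_\tau(y_\tau)$. Then update each $y_\tau$ by projected gradient ascent on $g^i_\tau$ over $\mathbb B$.
3. Announce the uniform distribution on $\mathbf c^1,\dots,\mathbf c^{n_0}$.
4. Observe $x_t$ and add weight $1$ at $x_t$ to the site $\tau_t$. Open a new site with probability $\sigma_t^2$.

Write $\bar\ell_t$ for the mean loss of the announced distribution at $x_t$.

### 4.3 Restarted Update

For each $s\in[T]$, start a copy of the base learner at time $s$, with initial weight $v_s=1/T$. In round $t$, mix the distributions of the copies $s\le t$ in proportion to their weights. Let $\ell_{s,t}$ be the mean loss of copy $s$, and let $\hat\ell_t$ be that of the mixture. Update
$$v_s\leftarrow v_s\Big(1+\frac\eta4(\hat\ell_t-\ell_{s,t})\Big),\qquad s\le t.$$

The final learner obtains its round-$t$ configuration by running this procedure on $x_{1:t-1}$ with fresh randomness and drawing from the resulting mixture. This standard replay step (Cesa-Bianchi and Lugosi, 2006, Lemma 4.1) makes $\rho_t$ depend on the observations alone. It multiplies the running time by at most $T$.

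## 5 Theoretical Guarantees

### 5.1 Total Loss

The first lemma says that the base learner competes with every clustering that assigns points according to their labels.

**Lemma 1 (Competing with labeled clusterings).** Fix any run of the base learner and any $n\le T$. For every configuration $\mathbf c$ and every map $\tau\mapsto c(\tau)$ from sites to centers of $\mathbf c$,
$$\sum_{t\le n}\bar\ell_t\le\frac{1+\eta}{1-\eta}\,\alpha\Big(\sum_{t\le n}\|x_t-c(\tau_t)\|^2+\frac{10N_n}{\eta}\Big)+1 .$$

The second says that some labeled clustering is nearly optimal. Put $\kappa=1$ when $G$ is the identity. When $G$ is Gaussian, choose an integer $h$ with $2\le h<m/2$ and put
$$\kappa=(2k^2)^{1/h}\,(1-2h/m)^{-1}\,(1+2/m)^{1/2}.\tag{3}$$
In both cases let
$$M=4+k+k(9/\eta^2)^m\big(1+\log_2(\sqrt T/\eta^2)\big).$$

**Lemma 2 (Labels preserve the optimum).** Fix $x_1,\dots,x_n$ with $n\le T$, and an optimal configuration $\mathbf c$ of cost $\mathrm{OPT}$. Let $c(\tau)$ be a center $c_j$ minimizing $\|\tau-Gc_j\|$. Then
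$$\mathbb E\sum_{t\le n}\|x_t-c(\tau_t)\|^2\le(1+\eta)(1+6\eta)^2\kappa\,\mathrm{OPT}+\frac{32\kappa M}{\eta^3},$$
and $\mathbb EN_n\le1+M+\eta^4\,\mathrm{OPT}$.

Together they give the main result.

**Theorem 1 (Approximation-preserving reduction).** Let $0<\varepsilon\le1$. Given an $\alpha$-solver, there is a learner such that, for every sequence in $\mathbb B$ and every interval $I\subseteq[T]$,
$$L(I)\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}(I)+\alpha\Gamma,\qquad \Gamma=k\,(C/\varepsilon)^{C\min\{d,\ \varepsilon^{-2}\log(2k)\}}\log T.\tag{4}$$
Its number of operations, its number of solver calls, and the sizes of the solver's inputs are bounded by a fixed polynomial in $T,k,d,\alpha$ and $1/\varepsilon$.

For every $0<\gamma\le1$, another choice of parameters gives, also in polynomial time,
$$L(I)\le2^{C/\gamma}\alpha\big(\mathrm{OPT}(I)+k^{1+\gamma}\log T\big).\tag{5}$$
Both statements remain true for randomized solvers whose guarantee holds in expectation or with constant probability.

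Let $\alpha_{\rm off}$ be the infimum of the constant expected approximation ratios of randomized polynomial-time algorithms for offline $k$-means, with $k$ and $d$ part of the input. Let $\alpha_{\rm on}$ be the infimum of the constants $a$ for which some polynomial-time learner satisfies
$$L([T])\le a\,\mathrm{OPT}([T])+\mathrm{poly}(k,d)\,T^{1-\gamma}\tag{6}$$
on all sequences, for some fixed $\gamma>0$.

**Theorem 2 (Equality of thresholds).** $\alpha_{\rm on}=\alpha_{\rm off}$.

We can now insert published solvers into Theorem 1. Euclidean $k$-means has a polynomial-time $5.912$-approximation (Cohen-Addad et al., 2022). It has a polynomial-time approximation scheme for fixed $d$ (Friggstad et al., 2019; Cohen-Addad et al., 2019). It also has a randomized $(1+\varepsilon)$-approximation on $n$ points in time $2^{\mathrm{poly}(k/\varepsilon)}nd$ (Kumar et al., 2010).

**Corollary 1.** For fixed $\varepsilon>0$, the following guarantees are achievable online with $k$ centers.

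| Setting | Ratio | Additive term | Running time |
|---|---|---|---|
| Any $k,d$ | $5.912+\varepsilon$ | $\mathrm{poly}(k)\log T$ | $\mathrm{poly}(T,k,d)$ |
| Any $k,d$ | $1+\varepsilon$ | $\mathrm{poly}(k)\log T$ | $2^{\mathrm{poly}(k)}\mathrm{poly}(T,d)$ |
| Fixed $d$ | $1+\varepsilon$ | $O(k\log T)$ | $\mathrm{poly}(T,k)$ |

Any better offline ratio improves the first row in the same way.

### 5.2 Drift, Corruption and Lower Bounds

**Theorem 3 (Tracking without tuning).** Run the learner of (4) on the corrupted observations of Section 3.2. Then
$$\mathbb E\sum_{t=1}^T\mathbb E_{\mathbf c\sim\rho_t}R_t(\mathbf c)\le(1+\varepsilon)^4\alpha\,\mathbb E\sum_{t=1}^TR_t^*+C\alpha\Big(\Gamma+(\Gamma T)^{2/3}\Big(\frac A\varepsilon\Big)^{1/3}+\frac{\delta^2\Lambda}{\varepsilon}\Big).$$

For fixed $k$, $\alpha$ and $\varepsilon$, the additive term is sublinear whenever $A=o(T/\log^2T)$ and $\delta^2\Lambda=o(T)$. Only the total corruption budget matters. The sublinear regime of Mahla et al. (2026) instead requires a budget inside every restart segment.

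**Proposition 1 (Unavoidable terms).** Let $k\ge2$ and $d\ge2k$, and consider any learner, with unlimited computation.

1. Some sequence has $\mathrm{OPT}([T])=0$ and $L([T])\ge\min\{k,T\}/4$.
2. Let $A\le T$ and $\delta\le1$, and let $\Lambda\le T$ be an integer. Some stream within these budgets has $R_t^*=0$ for all $t$, while the learner's expected cumulative risk is at least $(T^{2/3}A^{1/3}+\delta^2\Lambda)/C$.

The benchmark vanishes in these examples, so the lower bounds apply at every approximation ratio. In particular, the dependence on $k$ in (5) is optimal up to a factor of order $k^\gamma$.

## 6 Discussion and Conclusion

For Euclidean $k$-means, committing to centers before seeing the data does not worsen the best polynomial-time ratio. An offline solver can take the place of posterior sampling, and the memory length can be learned.

**Limitations.** The reduction is a complexity-theoretic result, and its running time is a polynomial of high degree. The horizon and the ratio $\alpha$ are inputs. We control clustering risk, which is the latent quantity in Mahla et al. (2026), and we do not estimate mixture weights or kernels.

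In high dimension, the exponent of $k$ in (4) grows as $\varepsilon$ decreases. We do not know whether a black-box reduction can achieve ratio $(1+\varepsilon)\alpha$ with additive term $\mathrm{poly}(k,1/\varepsilon,\log T)$.

## Appendix A: Proofs of the Main Results

### A.1 Proof Organization and an Identity

Sections A.2 and A.3 analyze the search and the running means for an arbitrary sequence of labels. Section A.4 analyzes the labels, which do not depend on the solver. The remaining sections prove the theorems and the lower bounds.

Suppose adding weight $u$ at $y$ changes $(w,\mu)$ to $(w',\mu')$. Expanding squares gives, for every point $c$ and either sign of $u$,
$$w'\|\mu'-c\|^2-w\|\mu-c\|^2=u\|y-c\|^2-\frac{uw}{w+u}\|y-\mu\|^2.\tag{A.1}$$

### A.2 Search Lemmas

**Lemma A.1 (Weights and termination).** Every site always has $w_\tau\ge1/\eta$. The base learner performs $O(T/\eta)$ removals in total.

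*Proof.* All added points have last coordinate zero, so the last coordinate of $w_\tau\mu_\tau$ always equals $4/\eta$. At an active site, the last coordinate of $\mu_\tau$ is below $2$, and hence $w_\tau>2/\eta$.

A removal affects only active sites and takes at most a fraction $\eta$ of each weight. Weights therefore stay above $2(1-\eta)/\eta\ge1/\eta$.

At the site that defines $\lambda$, a removal takes weight $\eta w_\tau>2$. The total weight ever supplied, by observations and by new sites, is at most $T+2(T+1)/\eta$. This bounds the number of removals. ∎

Thus the base learner makes $O(n_0T/\eta)$ solver calls, each on at most $Q$ points. These bounds hold whatever the solver returns.

**Lemma A.2 (Pointwise guarantee).** When a distribution is announced, its mean loss at $y$ is at most $\beta\|y-\mu_\tau\|^2+1/T$, for every site $\tau$ and every $y\in\mathbb B$.

*Proof.* For an inactive site, $\|y-\mu_\tau\|^2\ge4$ and the claim is immediate.

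For an active site, $\|y-\mu_\tau\|\le4$ on $\mathbb B$. Each $g^i_\tau$ therefore takes values in $[-16\beta,4]$, and its gradient has norm at most $12\beta$. It is concave because $\beta\ge1$.

Consider the final pass through step 2, in which no removal occurs. Let $\pi^i$ and $y^i_\tau$ be its iterates, and let $q^i$ be its multiplicities. The test gives $\sum_\tau q^i_\tau g^i_\tau(y^i_\tau)\le0$. There are at most $T$ sites, and $|\pi^i_\tau-q^i_\tau/Q|\le1/Q$. Hence
$$\sum_\tau\pi^i_\tau g^i_\tau(y^i_\tau)\le\frac{16\beta T}{Q}\le\frac1{2T}.$$
Apply the gradient-ascent bound and then the Hedge bound. For every active $\tau$ and every $y\in\mathbb B$,
$$\begin{aligned}\sum_{i=1}^{n_0}g^i_\tau(y)&\le\sum_{i=1}^{n_0}g^i_\tau(y^i_\tau)+24\beta\sqrt{n_0}\\&\le\frac{n_0}{2T}+20\beta\sqrt{\frac{n_0\log T}2}+24\beta\sqrt{n_0}\ \le\ \frac{n_0}T .\end{aligned}$$
Since $\ell(\mathbf c^i,y)\le\|y-b^i_\tau\|^2$, dividing by $n_0$ proves the claim. ∎

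### A.3 Proof of Lemma 1

Consider the potential
$$\Phi=\sum_\tau w_\tau\|\mu_\tau-c(\tau)\|^2\ge0,$$
summed over the existing sites. It changes in three ways.

**New sites.** Since $\|c(\tau)\|\le1$, each site, including the first, contributes at most $(2/\eta)(4+1)=10/\eta$ when it is created.

**Removals.** The solver's cost is at most $\alpha$ times the cost of any assignment to $k$ centers. A removal occurs only when that cost exceeds $\beta\sum_\tau q_\tau\|y_\tau-\mu_\tau\|^2$. Therefore
$$\sum_\tau q_\tau\|y_\tau-c(\tau)\|^2>\frac1{1-\eta}\sum_\tau q_\tau\|y_\tau-\mu_\tau\|^2 .$$
Apply (A.1) with $u=-\lambda q_\tau$, and use $\lambda q_\tau\le\eta w_\tau$. The change in $\Phi$ is at most
$$\lambda\sum_\tau q_\tau\Big(\frac{\|y_\tau-\mu_\tau\|^2}{1-\eta}-\|y_\tau-c(\tau)\|^2\Big)<0 .$$

**Observations.** Let $P_t=\|x_t-\mu_{\tau_t}\|^2$, evaluated just before $x_t$ is added. By (A.1) and $w_{\tau_t}\ge1/\eta$, the change in $\Phi$ is at most
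$$\|x_t-c(\tau_t)\|^2-\frac{P_t}{1+\eta}.$$

Sum all changes up to the addition of $x_n$. Since $\Phi\ge0$,
$$\sum_{t\le n}P_t\le(1+\eta)\Big(\sum_{t\le n}\|x_t-c(\tau_t)\|^2+\frac{10N_n}\eta\Big).$$
Lemma A.2 gives $\bar\ell_t\le\beta P_t+1/T$, which completes the proof. ∎

### A.4 Projection and Labeling Lemmas

For a finite set $V\subset\mathbb R^d$, let $a_V$ be the maximum of $1$ and the ratios $\|v\|^2/\|Gv\|^2$ over nonzero $v\in V$.

**Lemma A.3 (Projection).** If $|V|\le k^2$, then $\mathbb Ea_V\le\kappa$ and $\mathbb E[a_V\|Gz\|^2]\le\kappa\|z\|^2$ for every $z\in\mathbb R^d$.

*Proof.* The identity case is trivial. In the Gaussian case, $\|Gv\|^2/\|v\|^2$ has the law of $Y=\chi^2_m/m$. This variable satisfies $\mathbb EY^2=1+2/m$ and
$$\mathbb EY^{-h}=\frac{m^h}{(m-2)(m-4)\cdots(m-2h)}\le(1-2h/m)^{-h}.$$
Bounding a maximum by a sum gives $\mathbb Ea_V^h\le2k^2(1-2h/m)^{-h}$. Since $h\ge2$, both claims follow from the Cauchy–Schwarz inequality. ∎

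In the setting of Lemma 2, let $c_{j(t)}$ be the center nearest to $x_t$, and put $r_t=\|G(x_t-c_{j(t)})\|$. Then $\mathbb E\sum_tr_t^2=\mathrm{OPT}$.

**Lemma A.4 (Opening sites).** $\mathbb E\big[\sum_{t\le n}\sigma_t^2\mid G\big]\le M+\eta^4\sum_{t\le n}r_t^2$.

*Proof.* Condition on $G$ and put $\theta=\eta^2$. Rounds with $r_t>1/\theta$ satisfy $\sigma_t^2\le1\le\theta^2r_t^2$.

Assign every other round to a *cell* that contains $Gx_t$, as follows.

- If $r_t\le T^{-1/2}$, the cell is the ball of radius $T^{-1/2}$ around $Gc_{j(t)}$.
- Otherwise $r_t\in(s,2s]$ for some $s=2^iT^{-1/2}<1/\theta$ with $i\ge0$. Fix a cover of the ball of radius $2s$ around $Gc_{j(t)}$ by at most $(9/\theta)^m$ balls of radius $\theta s/2$. The cell is one of these balls.

Using one cover for each center and scale, there are at most $M-4$ cells. The cell of round $t$ has squared diameter at most $\max\{4/T,\theta^2r_t^2\}$.

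Fix a cell. For a round $t$ assigned to it, let $Z_t$ indicate that no earlier round assigned to it has opened a site. Round $t$ opens a site with conditional probability $\sigma_t^2$. The expectation of $\sum_tZ_t\sigma_t^2$ over the cell is therefore the probability that one of its rounds opens a site, which is at most $1$.

If $Z_t=0$, the cell already contains a site, so $\sigma_t$ is at most the diameter of the cell. Summing over cells and rounds proves the claim. ∎

**Proof of Lemma 2.** We have $\mathbb EN_n\le1+\mathbb E\sum_t\sigma_t^2$, so the bound on $N_n$ follows from Lemma A.4.

Let $a_0$ be the quantity $a_V$ for $V=\{c_i-c_j:i<j\}$. Let $a_t$ be the same quantity for $V=\{x_t-c_j:j\le k\}$.

Fix $t$, and write $c=c_{j(t)}$, $c'=c(\tau_t)$ and $D=\|Gx_t-\tau_t\|$. By the choice of $c'$, we have $\|\tau_t-Gc'\|\le\|\tau_t-Gc\|\le r_t+D$. Hence
$$\|G(x_t-c')\|\le r_t+2D,\qquad\|G(c-c')\|\le2(r_t+D).$$

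If $D\le\eta r_t$, the first inequality gives $\|x_t-c'\|\le(1+2\eta)\sqrt{a_t}\,r_t$.

If $D>\eta r_t$, the second gives $\|c-c'\|\le4\sqrt{a_0}\,D/\eta$. Since also $\|c-c'\|\le2$, we may replace $D$ by $\sigma_t=\min\{1,D\}$ in this bound. Moreover, $\|x_t-c\|\le\sqrt{a_t}\,r_t$.

In both cases,
$$\|x_t-c(\tau_t)\|\le(1+2\eta)\sqrt{a_t}\,r_t+\frac4\eta\sqrt{a_0}\,\sigma_t .$$
Lemma A.3 gives $\mathbb E\sum_ta_tr_t^2\le\kappa\,\mathrm{OPT}$. Because $a_0$ depends only on $G$ and not on $t$, Lemmas A.3 and A.4 give
$$\mathbb E\sum_ta_0\sigma_t^2\le\kappa M+\eta^4\kappa\,\mathrm{OPT}.$$
By Minkowski's inequality,
$$\Big(\mathbb E\sum_t\|x_t-c(\tau_t)\|^2\Big)^{1/2}\le(1+6\eta)\sqrt{\kappa\,\mathrm{OPT}}+\frac4\eta\sqrt{\kappa M}.$$
Square this and apply (1) with $\eta$ in place of $\varepsilon$. ∎

### A.5 Proof of Theorem 1

Fix a sequence and an interval $I$ with first round $s$. Lemmas 1 and 2, applied to copy $s$, give
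$$\mathbb E\sum_{t\in I}\ell_{s,t}\le(1+C\eta)\kappa\alpha\,\mathrm{OPT}(I)+C\alpha\kappa M/\eta^3.$$

**Combining the copies.** The update of Section 4.3 keeps the weights positive and preserves $\sum_{s\le T}v_s=1$. Thus $v_s$ grows by a factor of at most $T$. Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $(\hat\ell_t-\ell_{s,t})^2\le4(\hat\ell_t+\ell_{s,t})$. This yields
$$(1-\eta)\sum_{t\in I}\hat\ell_t\le(1+\eta)\sum_{t\in I}\ell_{s,t}+\frac{4\log T}\eta .$$
By the replay step, $L(I)=\mathbb E\sum_{t\in I}\hat\ell_t$. Therefore
$$L(I)\le(1+C\eta)\kappa\alpha\,\mathrm{OPT}(I)+\alpha\kappa k\,(C/\eta)^{2m+4}\log T.\tag{A.2}$$

**Parameters for (4).** Take $\eta$ to be a small constant multiple of $\varepsilon$, and set
$$h=\lceil2\eta^{-1}\log(2k)\rceil,\qquad m=\lceil2h/\eta\rceil.$$
By (3), $\kappa\le e^\eta(1+\eta)/(1-\eta)$. If this $m$ exceeds $d$, use the identity instead. In either case (A.2) gives (4).

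**Parameters for (5).** Take $\eta=1/4$. The last term of (A.2) is then at most $\alpha\kappa kC_1^m\log T$ for an absolute constant $C_1\ge2$. Set
$$h=\max\Big\{2,\Big\lceil\frac{\gamma\log k}{4\log C_1}\Big\rceil\Big\},\qquad m=4h.$$
Then $C_1^m\le C_1^8k^\gamma$ and $\kappa\le4C_1^{8/\gamma}$, which gives (5).

**Running time.** Lemma A.1 bounds the work of one copy by a fixed polynomial. Restarts and replay each contribute a factor of at most $T$.

**Randomized solvers.** If the guarantee holds in expectation, Markov's inequality shows that one run is $(1+\eta)\alpha$-approximate with probability at least $\eta/2$. Under either kind of guarantee, repeat each call polynomially many times and keep the cheapest output. This makes the probability that any call fails at most $1/T$.

For the analysis, replace failed outputs by optimal configurations. The proof above applies to this idealized solver, since Lemma 1 holds on every run and the labels do not depend on the solver. The real and idealized executions differ with probability at most $1/T$, so their expected losses differ by at most $4$. The constants absorb this difference and the factor $1+\eta$. ∎

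### A.6 Proof of Theorem 2

Theorem 1 gives $\alpha_{\rm on}\le\alpha_{\rm off}$. For the converse, we use online-to-batch conversion as in Cohen-Addad et al. (2021), after bounding the scale of the instance. Suppose a learner satisfies (6), and consider an offline instance with $n>k$ points and optimum $\mathrm{OPT}$.

**A rough solution.** Farthest-point traversal finds $k$ centers with some covering radius $r$, together with $k+1$ input points at mutual distance at least $r$. If $r=0$, these centers are optimal. Otherwise they cost at most $nr^2$, and $r^2/2\le\mathrm{OPT}\le nr^2$.

**Bounding the scale.** Put $\Delta=2r\sqrt n$, and join input points that are at distance at most $\Delta$. Translate each connected component so that it contains the origin. Then shift it by $\Delta$ along a new coordinate axis of its own. The new instance lies in the ball of radius $n\Delta$ in $\mathbb R^{d+n}$.

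In either instance, a cluster that meets two components costs at least $\Delta^2/2=2nr^2$. A partition with no such cluster has the same cost in both instances. In particular, the new optimum is at most $\mathrm{OPT}$.

Any configuration for the new instance yields one of no greater cost for the original instance. If its nearest-center partition mixes components, return the rough solution. Otherwise return the centroids of that partition in the original instance.

**Conversion.** Rescale the new instance to the unit ball, and feed the learner $T$ independent uniform draws from it. Return the configuration of a uniformly random round. By (6), its expected cost on the new instance, in the original units, is at most
$$a\,\mathrm{OPT}+n(n\Delta)^2\,\mathrm{poly}(k,d+n)\,T^{-\gamma}.$$
We have $n(n\Delta)^2\le8n^4\,\mathrm{OPT}$. For every fixed $\varepsilon>0$, a polynomially large $T$ therefore gives ratio $a+\varepsilon$. ∎

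### A.7 Proof of Theorem 3

Split $[T]$ into intervals of length $H$, the last possibly shorter. On an interval $I$ with first round $s$, let $\mathbf c_s$ be an $\mathcal F_{s-1}$-measurable minimizer of $R_s$. Applying (2) twice gives
$$\sqrt{R_t(\mathbf c_s)}\le\sqrt{R_t^*}+2W_2(p_s,p_t),\qquad t\in I.$$
Let $A_I$ be the sum of the squared one-step $W_2$ distances inside $I$. The triangle and Cauchy–Schwarz inequalities give $W_2^2(p_s,p_t)\le(t-s)A_I$. Hence, by (1),
$$\sum_{t\in I}R_t(\mathbf c_s)\le(1+\varepsilon)\sum_{t\in I}R_t^*+\frac8\varepsilon(H-1)^2A_I.\tag{A.3}$$

For every configuration, (1) also gives
$$\ell(\mathbf c,x_t)\le(1+\varepsilon)\,\ell(\mathbf c,\tilde x_t)+\frac2\varepsilon\|x_t-\tilde x_t\|^2,\tag{A.4}$$
and the same holds with $x_t$ and $\tilde x_t$ exchanged.

Both $\rho_t$ and $\mathbf c_s$ are $\mathcal F_{t-1}$-measurable, so their expected losses at $x_t$ equal their expected risks. Now apply, in order, (A.4) to the learner, (4) to the corrupted sequence on each interval, (A.4) to the comparator $\mathbf c_s$, and (A.3). The learner's expected cumulative risk is at most
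$$(1+\varepsilon)^4\alpha\,\mathbb E\sum_tR_t^*+C\alpha\Big(\Gamma\Big(1+\frac TH\Big)+\frac{(H-1)^2A}\varepsilon+\frac{\delta^2\Lambda}\varepsilon\Big).$$
Take $H=\lceil(\varepsilon\Gamma T/A)^{1/3}\rceil$, or $H=T$ if $A=0$. The length $H$ appears only in the analysis. ∎

### A.8 Proof of Proposition 1

Let $e_1,\dots,e_{2k}$ be orthonormal, and let $J$ be uniform on $[2k]$. An open ball of radius $s/\sqrt2$ contains at most one of the points $se_j$. So, for every configuration $\mathbf c$ and every $0\le s\le1$,
$$\mathbb E\,\ell(\mathbf c,se_J)\ge s^2/4.\tag{A.5}$$
Each construction below is random. By averaging, some realization of its random indices attains the stated bound.

**Number of centers.** Present $\min\{k,T\}$ independent copies of $e_J$, and then repeat the last one. The optimum is zero, and (A.5) proves part 1.

**Corruption.** Let every $p_t$ be the point mass at $\delta e_J$, and move the first $\Lambda$ observations to the origin. These rounds reveal nothing about $J$. By (A.5), they cost at least $\delta^2\Lambda/4$.

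**Drift.** Assume $A>0$, and put $H=\lceil(T/A)^{1/3}\rceil\le2(T/A)^{1/3}$. If $3H>T$, then $T^{2/3}A^{1/3}<6$. In that case the first round of the constant stream $e_J$ already gives the bound.

Otherwise use $\lfloor T/(3H)\rfloor\ge T/(6H)$ blocks of length $3H$, each with a fresh index $J$. Within a block, an atom of mass $1/(4H)$ moves from the origin to $e_J$ in $H$ equal steps. It stays there for $H$ rounds and then returns in $H$ equal steps. All other mass remains at the origin, as does all mass after the last block.

Every law has at most two atoms, so $R_t^*=0$. The total drift is at most $T/(4H^3)\le A$.

Consider a round in the middle third of a block. With probability at least $1/2$, the moving atom has not yet been sampled in that block. This event is independent of $J$, and on it the history reveals nothing about $J$. By (A.5), the expected risk of the round is at least
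$$\frac12\cdot\frac1{4H}\cdot\frac14 .$$
Each block therefore costs at least $1/32$, and the total is at least $T/(192H)\ge T^{2/3}A^{1/3}/384$.

Taking the costlier of the drift and corruption streams proves part 2. ∎
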